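\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{How Many Signals Can Distribution-aware\\ $\ell_1$ Analysis Minimization Memorize?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution-aware $\ell_1$ analysis minimization fits the weights of a redundant analysis operator to the distribution of the signal. We determine the limit of this approach when the distribution is uniform on a known list of $N$ Gaussian signals in $\R^n$, and both the weights and the operator, of any size, are chosen optimally. For $N\le n$, logarithmically many Gaussian measurements suffice. For $N=n+k$ with $\log^7n\le k=o(n)$, we prove that the optimal expected number of measurements is
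\[
(1+o(1))\,\frac{\pi}{4}\,\frac{k}{\log(n/k)} .
\]
An explicit random operator with $N^2$ rows attains this value, whereas the best non-redundant operator needs $(1+o(1))k$ measurements. For $2n\le N\le n^2/\log n$, the best design saves only $\Theta(n^2/N)$ measurements over sampling the whole signal. Throughout these ranges, $\ell_1$ synthesis needs $O(\log N)$ measurements. A lower bound of order $k/\log(2n/k)$ also holds for sparse combinations of the signals. In particular, for a twice overcomplete Gaussian dictionary, every analysis operator needs a number of measurements proportional to $n$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing reconstructs a structured signal $x\in\R^n$ from $Ax$, where $A\in\R^{m\times n}$ and $m<n$. Two convex programs are in common use when the structure is described by a redundant system. Given a dictionary $D\in\R^{n\times N}$, $\ell_1$ synthesis solves
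\begin{equation}\label{eq.syn}
\min_{c\in\R^N}\|c\|_1\quad\text{s.t.}\quad ADc=Ax .
\end{equation}
Given an operator $\Omega=[\omega_1,\dots,\omega_p]^T\in\R^{p\times n}$ and weights $v_i\ge0$, weighted $\ell_1$ analysis solves
\begin{equation}\label{eq.ana}
\mathsf P_{\Omega,v}:\quad\min_{z\in\R^n}f(z):=\sum_{i=1}^pv_i|\omega_i^Tz|\quad\text{s.t.}\quad Az=Ax .
\end{equation}

Takbiri and Daei \cite{TD} consider \eqref{eq.ana} for a random signal with a known distribution, allowing $p\gg n$. They select $v$ by minimizing a bound on the expected number of Gaussian measurements. In their MRI experiment, the weights are fitted to the empirical distribution of a list of frames.

This raises a question of capacity: \emph{how long can the list be before no choice of weights, on any operator, serves it well?} We study the setting most favorable to the method. The signal is drawn from the list $x_1,\dots,x_N$ itself. The designer knows the list, may use any number of rows, and minimizes the exact expected statistical dimension. An exhaustive search would identify the signal from one measurement, so the answer measures a limitation of regularizers of the form \eqref{eq.ana}. As is customary for capacity questions, the list consists of independent Gaussian vectors.

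\subsection{Contributions, Prior Arts and Key Differences}
We show that the first $n$ signals are almost free, and that $k=o(n)$ further signals cost $\frac\pi4k/\log(n/k)$ measurements (Theorem \ref{thm.sharp}). We then find the order of the cost and of the saving for longer lists (Theorem \ref{thm.order}), extend the lower bound to synthesis-sparse signals (Theorem \ref{thm.sparse}), and give an asymptotically optimal design (Theorem \ref{thm.alg}).

In \cite{Flinth,DJRV}, weights for ordinary $\ell_1$ minimization are derived from prior information, and \cite{DJRV} introduces the expected statistical dimension. In \cite{DHA,TD}, this program is carried over to a given analysis operator. The works \cite{CENR,KR,GKM,ALW} bound the sample complexity of a given operator from above. These results do not limit what a better operator could achieve.

In \cite{GPV,CX}, lower bounds are proved for particular operators, such as Gaussian and finite-difference operators, on signal classes defined by the operator. Our quantifiers are in the opposite order. The signals come first, and the bound holds for every operator built from them.

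In \cite{EMR}, the geometry of the two unit balls is used to show that analysis and synthesis priors differ for redundant systems. Sampling rates for synthesis are found in \cite{MBKW}. In \cite{Liu}, synthesis is related to an analysis problem in which the dual frame is optimized together with the signal. Theorem \ref{thm.sparse} shows that no operator fixed before the measurements are taken can play this role: the gap can be $\log n$ versus $n$.

Analysis operators are learned from data in \cite{YNGD}, and optimal regularizers under other criteria are studied in \cite{TV,Leong}. To our knowledge, the sample complexity of the best analysis operator for a generic list has not been determined before, even in order of magnitude.

We use several known ideas. Lemma \ref{lem.trace} rests on the classical Khintchine-type computation of Gaussian averages in $L_1$. The case $S=\emptyset$ of inequality \eqref{eq.kashin} is the Kashin--Garnaev--Gluskin estimate \cite{Kashin,GG}, with the constant supplied by Gordon's theorem \cite{Gordon}. We have to preserve that constant when an adversary deletes coordinates. The upper bound follows the subgradient method of \cite{CRPW,ALMT}, and our rows are built with one step of soft thresholding.

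\subsection{Outline}
Section \ref{sec.geo} recalls the convex geometry that we need and defines the optimal sample complexity. Section \ref{sec.main} states the results and the design. Section \ref{sec.con} concludes, and the Appendix contains the main proofs.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and $e_j$ is a standard basis vector. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $S\subseteq[N]$, the complement is $\overline S$, and $y_S$ is $y$ with the entries outside $S$ set to zero. The projection onto a subspace or closed convex cone $\mathcal C$ is $P_{\mathcal C}$, and $\mathcal C^\circ$ is the polar cone. The letter $g$ denotes a standard Gaussian vector. Logarithms are natural. The constants $c,C>0$ are absolute and may change between occurrences.

\section{Convex Geometry}\label{sec.geo}
\subsection{Descent Cones}
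Let $f$ be as in \eqref{eq.ana}, with zero rows discarded. Its descent cone at $x$ is
\[
\mathcal D(f,x)=\{h:\ f(x+th)\le f(x)\text{ for some }t>0\}.
\]
Since $f$ is polyhedral, this cone is closed and its polar is $\cone\partial f(x)$. Call $\phi\in[-1,1]$ \emph{admissible} for $a\in\R$ if $\phi a=|a|$. Then
\begin{equation}\label{eq.sub}
\partial f(x)=\Big\{\sum_iv_i\phi_i\omega_i:\ \phi_i\text{ is admissible for }\omega_i^Tx\Big\}.
\end{equation}

\subsection{Statistical Dimension and Optimality Condition}
The statistical dimension of a closed convex cone $\mathcal C\subseteq\R^n$ is \cite{ALMT}
\[
\delta(\mathcal C)=\E\|P_{\mathcal C}g\|^2=\E\dist^2(g,\mathcal C^\circ)=n-\delta(\mathcal C^\circ).
\]
Here $\|P_{\mathcal C}g\|=\max\{\langle g,h\rangle:h\in\mathcal C,\ \|h\|\le1\}$. We abbreviate $\delta_f(x)=\delta(\mathcal D(f,x))$.

The signal $x$ is the only solution of $\mathsf P_{\Omega,v}$ exactly when $\mathcal D(f,x)\cap\ker A=\{0\}$ \cite{CRPW}. For Gaussian $A$, the probability of this event passes from near $0$ to near $1$ in a window of width $O(1+\sqrt{\delta_f(x)})$ around $m=\delta_f(x)$ \cite{ALMT}. We therefore use $\delta_f(x)$ as the number of required measurements.

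The next fact is a case of the TQC lemma of \cite{ALW}, who credit it to McCoy and Tropp.

\begin{prop}[\cite{ALW}]\label{prop.tqc}
Let $\mathcal C\subseteq\R^n$ be a closed convex cone, $T$ an invertible matrix and $O$ a Haar orthogonal matrix. Then $\E\,\delta(TO\mathcal C)=\delta(\mathcal C)$.
\end{prop}

\begin{defn}[Optimal expected statistical dimension]
Let $X\in\R^{N\times n}$ have independent rows $x_j^T$ with $x_j\sim\mathcal N(0,I_n/n)$. Set
\[
\overline\delta(f)=\frac1N\sum_{j=1}^N\delta_f(x_j),\qquad
\delta^\star(X)=\inf_{p,\Omega,v}\overline\delta(f),\qquad
M(n,N)=\E\,\delta^\star(X).
\]
\end{defn}

Thus $\overline\delta(f)$ is the objective of \cite{DJRV,TD} for the uniform distribution on the list. The infimum is taken after $X$ is revealed. It is universally measurable, being a partial infimum of a Borel function. Almost surely any $n$ of the signals are linearly independent, and we assume this throughout.

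\section{Main Results}\label{sec.main}
For $N=n+k$ with $k\ge1$, put
\[
L=\log\frac Nk,\qquad m_0=\frac{\pi k}{4L},\qquad V=\{X\omega:\omega\in\R^n\}.
\]
A row $\omega$ is determined by its vector of responses $X\omega\in V$. The space $V$ is a uniformly distributed subspace of $\R^N$ of codimension $k$. Asymptotic statements refer to arbitrary sequences with
\begin{equation}\label{eq.regime}
n\to\infty,\qquad \log^7n\le k=o(n).
\end{equation}
In this regime $L\to\infty$, $L\le\log n$, and $L=(1+o(1))\log(n/k)$.

\subsection{Expected Sample Complexity}
Our first lemma is a lower bound for an arbitrary operator and signal.

\begin{lem}\label{lem.trace}
Let $H\ne0$ be a positive semidefinite $n\times n$ matrix and let $\Phi=\sum_iv_i\|H\omega_i\|$. If $t=f(x)/\|x\|>0$, then
\[
\sqrt{\delta_f(x)}+2\ \ge\ \frac{t\,\tr H}{t\|H\|_F+\sqrt{2/\pi}\,\Phi}.
\]
\end{lem}
Proof. See Appendix \ref{app.trace}.

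A design may give up on a few signals in order to serve the others. To handle this, we need responses to remain spread out after the abandoned signals are deleted.

\begin{lem}\label{lem.kashin}
Assume \eqref{eq.regime}, and let $\epsilon=L^{-1/8}$ and $s=\lceil\epsilon^6k\rceil$. With probability $1-o(1)$, every $T\subseteq[N]$ of size $s$ is contained in a set $S$ of size at most $\epsilon k$ such that
\begin{equation}\label{eq.kashin}
\|y_{\overline S}\|\le(1+C\epsilon)\sqrt{2L/k}\;\|y_{\overline S}\|_1\qquad\text{for all }y\in V.
\end{equation}
\end{lem}
Proof. See Appendix \ref{app.kashin}.

\begin{thm}\label{thm.sharp}
Under \eqref{eq.regime},
\[
\frac{\log(n/k)}{k}\,\delta^\star(X)\longrightarrow\frac\pi4
\]
in probability and in $L^1$.
\end{thm}
Proof. See Appendix \ref{app.sharp}.

\begin{rem}[Origin of the constant]
Informally, the cost is $\frac\pi2\min\|y\|_1^2/\|y\|^2$ over nonzero $y\in V$. The minimum is about $k/(2L)$, and $\frac\pi2=(\E|g_1|)^{-2}$.
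\end{rem}

\begin{thm}\label{thm.order}
The following hold for all $n\ge C$.
\begin{enumerate}
\item[(a)] If $N\le n$, then $M(n,N)\le2\log n+2$.
\item[(b)] If $\log^7n\le k\le n$, then
\[
\frac{ck}{\log(2n/k)}\le M(n,n+k)\le\frac{Ck}{\log(2n/k)}.
\]
\item[(c)] If $N\ge2n$, then $M(n,N)\ge cn$ and
\[
c\,\frac{n^2}N\le n-M(n,N)\le C\Big(\frac{n^2}N+\log n\Big).
\]
\end{enumerate}
\end{thm}
Proof. See Appendix \ref{app.order}.

\begin{rem}[The value of redundancy]
Suppose that $p\le n$, and that $r_j$ rows are orthogonal to $x_j$. By \eqref{eq.sub}, $\partial f(x_j)$ spans at most $r_j+1$ dimensions, so $\delta_f(x_j)\ge n-r_j-1$. A row is orthogonal to fewer than $n$ signals, so $\sum_jr_j\le n^2$ and $\overline\delta(f)\ge nk/N-1$. The dual basis of $n$ of the signals matches this up to $O(\log n)$ in expectation; see \eqref{eq.basis}. Under \eqref{eq.regime}, redundancy therefore gains a factor $(1+o(1))\frac4\pi\log(n/k)$. For $2n\le N\le n^2/\log n$, on the other hand, part (c) says that serving $n$ signals with a basis and ignoring the rest already gives the optimal order of saving.
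\end{rem}

The obstruction is not caused by the distribution being discrete. For $1\le\sigma\le n$, let $x=\sum_{j\in U}\gamma_jx_j$, where $U$ is a uniform $\sigma$-subset of $[N]$ and the $\gamma_j$ are independent standard normal variables. Define
\[
M_\sigma(n,N)=\E_X\inf_{p,\Omega,v}\E_{U,\gamma}\,\delta_f(x).
\]

\begin{thm}\label{thm.sparse}
If $n\ge C$, $1\le\sigma\le n$, $\log^7n\le k\le n$ and $N\ge n+k$, then
\[
M_\sigma(n,N)\ge\frac{ck}{\log(2n/k)}.
\]
\end{thm}
Proof. See Appendix \ref{app.sparse}.

\begin{rem}[Comparison with synthesis]
Take $D=X^T$ in \eqref{eq.syn}. For $A$ of full rank $m\le n$, the kernel of $AD$ is distributed as that of an $m\times N$ Gaussian matrix. Hence $O(\sigma\log(eN/\sigma))$ measurements suffice for synthesis \cite{CRPW}. For $N=2n$ and bounded $\sigma$ this is $O(\log n)$, while the best analysis operator needs order $n$.
\end{rem}

\subsection{Near-optimal Weights}
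Although $\delta^\star$ is an infimum over operators, it is also the value of a pure weight selection problem of the kind posed in \cite{TD}.

\begin{prop}\label{prop.univ}
Let $N\ge n\ge2$. Let $\Omega_X$ have one row for each hyperplane spanned by $n-1$ signals, namely its normal. Then $\delta^\star(X)$ is the infimum of $\overline\delta(f)$ over nonnegative weights on $\Omega_X$.
\end{prop}
\begin{proof}
The responses of the rows of $\Omega_X$ are, up to scaling, the vectors of minimal support in $V$. Every $y\in V$ is a sum of such vectors whose nonzero entries have the signs of the corresponding entries of $y$ \cite{Rock}. Replace each row of $f$ by the summands obtained in this way. The result $\tilde f$ is a weighting of $\Omega_X$, and $\tilde f\ge f$ with equality at every $x_j$. Hence $\mathcal D(\tilde f,x_j)\subseteq\mathcal D(f,x_j)$.
\end{proof}

The operator $\Omega_X$ has $\binom N{n-1}$ rows, but $N^2$ suitable rows are enough. Assume \eqref{eq.regime} and fix the following objects.
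\begin{itemize}
\item Let $q=L^5k/N$, which tends to $0$. Define $\tau$ by $\Prob\{|g_1|>\tau\}=q$, so that $\tau^2=(2+o(1))L$. Let $\eta(\xi)=\sgn(\xi)(|\xi|-\tau)_+$.
\item Let $\mathcal J$ be a partition of $[N]$ into $\lceil NL^2/k\rceil$ blocks of size $d$ or $d+1$. Thus $d=(1+o(1))k/L^2$.
\item Let $I_1,\dots,I_K$ be a partition of $[N]$ into $K=\lfloor N/(4k)\rfloor$ blocks of size at least $4k$.
\end{itemize}
Algorithm \ref{alg} starts each response from a Gaussian vector on one short block and moves it into $V$ by two corrections. The first is nonlinear and has small $\ell_1$ norm; it is the source of the logarithmic gain. The second removes the remaining error exactly.

\begin{algorithm}[t]
\caption{An asymptotically optimal analysis operator}\label{alg}
\begin{algorithmic}[1]
\Require $X\in\R^{N\times n}$
\State Draw $B=[b_1,\dots,b_N]\in\R^{k\times N}$ from the standard Gaussian law conditioned on $\ker B=V$.
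\State Let $Q_t\in\R^{N\times k}$ be the pseudoinverse of the column submatrix $B_{I_t}$, padded with zero rows, so that $BQ_t=I$.
\For{$l=1,\dots,N^2$}
\State Independently draw $J\in\mathcal J$ and $t\in[K]$ uniformly, and a standard Gaussian $z\in\R^J\subseteq\R^N$.
\State Set $W_J(z)_i=\dfrac{\|Bz\|}{Nq}\,\eta\Big(\dfrac{\langle b_i,Bz\rangle}{\|Bz\|}\Big)$ for $i\notin J$, and $W_J(z)_i=0$ for $i\in J$.
\State Set $u_J(z)=z-W_J(z)$ and $y_{J,t}(z)=(I-Q_tB)u_J(z)\in V$.
\State Solve $X\omega_l=y_{J,t}(z)$ and set $v_l=1$.
\EndFor
\State \textbf{Output} $\Omega$ and $v$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm.alg}
Under \eqref{eq.regime}, the output of Algorithm \ref{alg} satisfies
\[
\max_{j\in[N]}\E\,\delta_f(x_j)\le(1+o(1))m_0,
\]
where the expectation is over $X$ and the randomness of the algorithm.
\end{thm}
Proof. See Appendix \ref{app.alg}.

\section{Conclusion}\label{sec.con}
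We determined how well weighted $\ell_1$ analysis minimization can be adapted to a generic list of signals. Its capacity is of the order of the dimension, however many rows are used. Just above the dimension, the optimal number of measurements is asymptotic to $\frac\pi4k/\log(n/k)$, and a polynomial-size operator attains it. Three points remain open: the order for $0<k<\log^7n$, where we only give the upper bound \eqref{eq.basis}; the constants when $k$ is proportional to $n$; and the need for the term $\log n$ in Theorem \ref{thm.order}(c).

\appendix
We use Gaussian concentration, the Gaussian Poincar\'e inequality and the following standard facts \cite{DS,Ver}. If $G$ is a standard Gaussian $a\times b$ matrix, then each of
\[
\|G\|\le\sqrt a+\sqrt b+t,\qquad s_{\min}(G)\ge|\sqrt a-\sqrt b|-t
\]
holds with probability at least $1-e^{-t^2/2}$. Moreover $\E\|G^TG-aI\|^2\le C(ab+b^2)$, and for a bounded set $\mathcal Y$ the Chevet--Gordon inequality reads
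\[
\E\sup_{y\in\mathcal Y}\|Gy\|\le\sqrt a\sup_{y\in\mathcal Y}\|y\|+\E\sup_{y\in\mathcal Y}\langle g,y\rangle .
\]
Now let $b=N$. Split $g$ into its truncation at level $\sqrt{2L}$ and the remainder. Since $\E(|g_1|-t)_+^2\le e^{-t^2/2}$, the remainder has mean squared norm at most $k$. Hence, for fixed $\alpha,\beta\ge0$, with probability at least $1-e^{-k/2}$,
\begin{equation}\label{eq.chevet}
\|Gy\|\le\sqrt{2L}\,\alpha+(\sqrt a+2\sqrt k)\beta\qquad\text{whenever }\|y\|_1\le\alpha,\ \|y\|\le\beta .
\end{equation}
In all proofs $n$ is sufficiently large, and so is $L$ when \eqref{eq.regime} is assumed.

\subsection{Proof of Lemma \ref{lem.trace}}\label{app.trace}
Assume $\|x\|=1$. Put $\lambda=f(Hg)/t$ and $h=Hg-\lambda x$. For small $r>0$,
\[
f(x+rh)\le(1-r\lambda)f(x)+rf(Hg)=f(x),
\]
so $h\in\mathcal D:=\mathcal D(f,x)$. Since $\lambda$ is an even function of $g$, we have $\E\langle g,h\rangle=\tr H$.

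Let $R=\|H\|_F+\sqrt{2/\pi}\,\Phi/t$. We have $\E f(Hg)=\sqrt{2/\pi}\,\Phi$, and $\E f(Hg)^2\le\Phi^2$ by Minkowski's inequality. Thus $\E\|h\|\le R$ and $(\E\|h\|^2)^{1/2}\le2R$. The variable $\|P_{\mathcal D}g\|$ is $1$-Lipschitz in $g$, so its variance is at most $1$. Therefore
\[
\tr H\le\E\big[\|P_{\mathcal D}g\|\,\|h\|\big]\le\E\|P_{\mathcal D}g\|\;\E\|h\|+(\E\|h\|^2)^{1/2}\le\big(\sqrt{\delta_f(x)}+2\big)R .
\]
This is the claim.\hfill$\square$

\subsection{Proof of Lemma \ref{lem.kashin}}\label{app.kashin}
The statement depends only on $V$, so take $V=\ker B$ with $B=[b_1,\dots,b_N]\in\R^{k\times N}$ standard Gaussian. Let $P^S$ be the projection onto the orthogonal complement of $\{b_i:i\in S\}$. Put
\[
\Lambda=\frac{2\log(N/s)}{1-\epsilon},\qquad\mathcal A=\{a\in\mathbb Z^N:\ 0<\|a\|_1\le s\}.
\]
Note that $2L\le\Lambda\le(1+C\epsilon)2L$.

\emph{Step 1: Bad vectors.} Let $|S|\le\epsilon k$ and let $a\in\mathcal A$ be supported outside $S$. List its support as $i_1,\dots,i_r$ by decreasing $|a_i|$, breaking ties by index. Define
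\[
c_l=P^Sb_{i_l},\qquad R_l=\sum_{l'\le l}a_{i_{l'}}c_{l'},\qquad\zeta_l=\Big\langle c_l,\frac{R_{l-1}}{\|R_{l-1}\|}\Big\rangle ,
\]
with $\zeta_l=0$ if $R_{l-1}=0$. Call $a$ \emph{$S$-bad} if
\[
\text{(i)}\ \ \sum_{l\le r}\zeta_l^2>\Lambda r+\epsilon^2k,\qquad\text{or}\qquad\text{(ii)}\ \ r=1\text{ and }\|c_1\|^2<(1-2\epsilon)k .
\]
Condition on the columns indexed by $S$. Given also $b_{i_1},\dots,b_{i_{l-1}}$, the variable $\zeta_l$ is standard normal or zero. Since $\E e^{(1-\epsilon)g_1^2/2}=\epsilon^{-1/2}$, event (i) has probability at most
\[
\epsilon^{-r/2}(s/N)^re^{-(1-\epsilon)\epsilon^2k/2}.
\]
In (ii), $\|c_1\|^2$ is chi-squared with $k-|S|$ degrees of freedom, so the probability is at most $e^{-\epsilon^2k/4}$.

The number of $a\in\mathcal A$ with support size $r$ is $\binom Nr2^r\binom sr\le\binom Nr3^s$. Also $\sum_r\binom Nr(s/N)^r\le e^s$. The probability bounds above do not depend on $S$ or on its columns, and their sum over $a$ is at most
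\begin{equation}\label{eq.bad}
(3e/\sqrt\epsilon)^se^{-(1-\epsilon)\epsilon^2k/2}+2sNe^{-\epsilon^2k/4}\le e^{-\epsilon^2k/5}.
\end{equation}

\emph{Step 2: Removing bad vectors.} Let $\ell=\lceil6\epsilon^{-4}\rceil$. A \emph{chain} consists of a set $S_0$ of size $s$ and vectors $a^1,\dots,a^\ell$ such that $a^t$ is $S_{t-1}$-bad, where $S_t=S_{t-1}\cup\operatorname{supp}a^t$. All these sets have size at most $(\ell+1)s\le\epsilon k$.

Whether $a^t$ is $S_{t-1}$-bad depends only on the columns in $S_t$. Successive conditioning and \eqref{eq.bad} therefore bound the expected number of chains by
\[
\binom Ns e^{-\ell\epsilon^2k/5}\le\exp\Big((1+o(1))\epsilon^{-2}k-\tfrac65\epsilon^{-2}k\Big)=o(1).
\]
Suppose that there is no chain. Starting from any $T$, add the support of a bad vector for as long as one exists. This process ends at a set $S\supseteq T$ with $|S|\le\epsilon k$ for which no vector is $S$-bad.

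\emph{Step 3: Lattice vectors.} Fix this $S$ and any $a\in\mathcal A$ supported outside $S$. Put $\alpha_l=|a_{i_l}|$. No $e_{i_l}$ is bad, so $\|c_l\|^2\ge(1-2\epsilon)k$. No initial segment of $a$ is bad, so $\sum_{l\le r'}\zeta_l^2\le\Lambda r'+\epsilon^2k$ for all $r'\le r$. Summation by parts gives
\begin{equation}\label{eq.abel}
\sum_l\beta_l\zeta_l^2\le\Lambda\sum_l\beta_l+\epsilon^2k\beta_1\qquad\text{whenever }\beta_1\ge\dots\ge\beta_r\ge0 .
\end{equation}
The choice $\beta_l=\alpha_l^2$ yields $\sum_l\alpha_l^2\zeta_l^2\le\epsilon k\|a\|^2$. Next let $\lambda_l=\sqrt\Lambda+\epsilon\sqrt k\,\alpha_l/\|a\|$. The sequence $\beta_l=\alpha_l/\lambda_l$ is nonincreasing, so \eqref{eq.abel} gives
\[
\sum_l\alpha_l|\zeta_l|\le\frac12\sum_l\frac{\alpha_l}{\lambda_l}\zeta_l^2+\frac12\sum_l\alpha_l\lambda_l\le\sqrt\Lambda\,\|a\|_1+\epsilon\sqrt k\,\|a\| .
\]
Splitting $c_l$ into its components parallel and orthogonal to $R_{l-1}$, we get
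\[
\|R_l\|\ge\big(\|R_{l-1}\|^2+\alpha_l^2(\|c_l\|^2-\zeta_l^2)\big)^{1/2}-\alpha_l|\zeta_l| .
\]
For $b\ge0$, the map $t\mapsto\sqrt{t^2+b}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Induction on $l$ thus gives
\begin{align}
\|P^SBa\|=\|R_r\|&\ge\Big(\sum_l\alpha_l^2(\|c_l\|^2-\zeta_l^2)\Big)^{1/2}-\sum_l\alpha_l|\zeta_l|\nonumber\\
&\ge(1-4\epsilon)\sqrt k\,\|a\|-\sqrt\Lambda\,\|a\|_1 .\label{eq.lattice}
\end{align}

\emph{Step 4: Rounding.} Let $y\in V$ and $w=y_{\overline S}$, so that $P^SBw=0$. We may assume $\|w\|_1=1$. Round each entry of $w$ toward zero to a multiple of $1/s$, obtaining $w'$, and put $w''=w-w'$. Then
\[
\|w''\|_1=1-\|w'\|_1\in\{0,1/s,\dots,1\},\qquad\|w''\|\le s^{-1/2}.
\]
Apply \eqref{eq.chevet} to $B$ for these $s+1$ values of $\alpha$. With probability $1-o(1)$, all such $w''$ satisfy $\|Bw''\|\le\sqrt\Lambda\|w''\|_1+3\sqrt{k/s}$. Since $\|P^SBw'\|\le\|Bw''\|$, inequality \eqref{eq.lattice} for $a=sw'$ gives
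\[
(1-4\epsilon)\sqrt k\,\|w'\|\le\sqrt\Lambda+3\sqrt{k/s}.
\]
This also holds if $w'=0$. Finally $\sqrt{k/s}\le\epsilon\sqrt L$, and \eqref{eq.kashin} follows.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.sharp}}\label{app.sharp}
With probability $1-o(1)$, the following all hold: the conclusion of Lemma \ref{lem.kashin}; the bounds $\|X\|\le3$ and $\max_j|\|x_j\|-1|=o(1)$; and \eqref{eq.chevet} for $G=\sqrt nX^T$, $\alpha=1$ and $\beta=(1+C\epsilon)\sqrt{2L/k}$. We work on this event. The terms $o(1)$ below do not depend on $f$.

If $f=0$, then $\delta_f\equiv n$. Otherwise put $f_j=f(x_j)$, let $T$ index the $s$ largest $f_j$, and take $S$ from Lemma \ref{lem.kashin}. The signals outside $S$ span $\R^n$, so we can scale $f$ to have
\begin{equation}\label{eq.norm}
\sum_{j\notin S}f_j=N\sqrt{m_0}.
\end{equation}
Let $H=\sum_{j\notin S}x_jx_j^T$. Then $\tr H=(1+o(1))n$ and $\|H\|_F\le9\sqrt n$. By \eqref{eq.kashin} and \eqref{eq.chevet}, every $\omega$ satisfies
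\[
\|H\omega\|=\|X^T(X\omega)_{\overline S}\|\le(1+o(1))\sqrt{2L/k}\sum_{j\notin S}|\omega^Tx_j| .
\]
Summing over the weighted rows and using \eqref{eq.norm} gives $\sqrt{2/\pi}\,\Phi\le(1+o(1))n$. By Lemma \ref{lem.trace}, for every $x\ne0$,
\begin{equation}\label{eq.point}
\sqrt{\delta_f(x)}+2\ge(1-o(1))\frac t{1+9t/\sqrt n},\qquad t=\frac{f(x)}{\|x\|}.
\end{equation}

\emph{Case 1: $f_j>\sqrt{\epsilon n}$ for some $j\notin S$.} The same inequality then holds for all $j\in T$. For these $j$, \eqref{eq.point} gives $\delta_f(x_j)\ge\epsilon n/2$. Hence $\overline\delta(f)\ge\epsilon s/3\ge k/(3\epsilon L)\ge m_0$.

\emph{Case 2: $f_j\le\sqrt{\epsilon n}$ for all $j\notin S$.} Now \eqref{eq.norm} and \eqref{eq.point} give
\[
\sqrt{\overline\delta(f)}\ge\frac1N\sum_{j\notin S}\sqrt{\delta_f(x_j)}\ge(1-o(1))\sqrt{m_0}-2 .
\]

Thus $\delta^\star(X)\ge(1-o(1))m_0$ with probability $1-o(1)$. Since $\delta^\star\ge0$, this implies $\E(1-\delta^\star/m_0)_+\to0$. Theorem \ref{thm.alg}, proved independently in Appendix \ref{app.alg}, gives $\E\,\delta^\star/m_0\le1+o(1)$. Together these yield $\E|\delta^\star/m_0-1|\to0$.\hfill$\square$

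\subsection{Proof of Theorem \ref{thm.order}}\label{app.order}
\emph{Monotonicity.} An average over the list is the mean of the averages over its sublists of a fixed size. Optimizing separately for each sublist can only lower the value. Hence $M(n,N)$ is nondecreasing in $N$.

\emph{The dual basis.} Let $N=n$ and $f(z)=\|X^{-T}z\|_1$. Then $\mathcal D(f,x_j)=X^T\mathcal D(\|\cdot\|_1,e_j)$. Since $X^T$ has the law of $X^TO$ for an independent Haar matrix $O$, Proposition \ref{prop.tqc} gives
\[
\E\,\delta_f(x_j)=\delta(\mathcal D(\|\cdot\|_1,e_j))\le\E\dist^2\big(g,\sqrt{2\log n}\;\partial\|\cdot\|_1(e_j)\big)\le2\log n+2 .
\]
With monotonicity, this proves (a). For $N\ge n$, use this $f$ for the first $n$ signals and the bound $\delta_f\le n$ for the others:
\begin{equation}\label{eq.basis}
M(n,N)\le\frac nN\,(N-n+2\log n+2).
\end{equation}
This proves $n-M(n,N)\ge cn^2/N$.

\emph{Part (b).} Theorem \ref{thm.sharp} holds along every sequence satisfying \eqref{eq.regime}. So there is $c_0>0$ such that $M(n,n+k)/m_0\in[\frac12,2]$ whenever $n$ is large and $\log^7n\le k\le c_0n$. For $k>c_0n$, monotonicity gives $cn\le M(n,n+k)\le n$. This proves (b) and the first claim of (c).

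It remains to bound $n-M(n,N)$ from above. The bound is trivial for $N<4n$, and by monotonicity we may assume $N\le n^2$. Put $r=4n$ and $\ell=\lceil300\log n\rceil$.

\emph{Claim.} With probability at least $1-e^{-n}$, for every $T\subseteq[N]$ of size $r$ there is a subspace $E\subseteq\R^n$ of codimension at most $2\ell$ such that
\begin{equation}\label{eq.claim}
\sum_{j\in T}|\omega^Tx_j|\ge c\sqrt n\,\|P_E\omega\|\qquad\text{for all }\omega\in\R^n .
\end{equation}

Fix $T$. Let $G$ be the standard Gaussian $r\times n$ matrix with rows $\sqrt n\,x_j^T$, $j\in T$, and let $V_T$ be its range. The set of matrices with $s_{\min}\ge\sqrt n/2$ has Gaussian measure at least $\frac12$. By Mirsky's inequality, a matrix with at least $\ell$ singular values below $\sqrt n/4$ has Frobenius distance at least $\sqrt{\ell n}/4$ from this set. So $G$ has fewer than $\ell$ such singular values, except with probability $e^{-\ell n/32}$.

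Let $\mathcal L=\{a\in r^{-1}\mathbb Z^r:\|a\|_1\le1\}$. The count in Appendix \ref{app.kashin} gives $|\mathcal L|\le6^r$. Call $a^1,\dots,a^\ell\in\mathcal L$ \emph{separated} if each $a^i$ has distance at least $200/\sqrt r$ from the span of its predecessors. We bound the probability that all terms of a fixed separated sequence lie within $1/\sqrt r$ of $V_T$.

Write $V_T=O^TV_0$, with $V_0$ fixed and $O$ Haar. Condition on $Oa^1,\dots,Oa^{i-1}$ and let $F$ be their span. The direction of $P_{F^\perp}Oa^i$ is uniform on the unit sphere of $F^\perp$. If $\dist(a^i,V_T)\le1/\sqrt r$, this direction has a projection of length at most $1/200$ onto $(F+V_0)^\perp$, a space of dimension at least $2n$. Its squared projection onto a $2n$-dimensional subspace has a $\mathrm{Beta}(n,b)$ law with $1\le b\le n$. The conditional probability is therefore at most $4^n200^{-2n}=10^{-4n}$. By a union bound, except with probability $(6/10)^{4n\ell}\le e^{-n\ell}$, no separated sequence of length $\ell$ lies within $1/\sqrt r$ of $V_T$.

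On this event, take a maximal separated sequence within $1/\sqrt r$ of $V_T$, and let $F_0$ be its span. Then $\dim F_0<\ell$. Every $y\in V_T$ with $\|y\|_1\le1$ is within $1/\sqrt r$ of $\mathcal L$, by rounding, and hence within $201/\sqrt r$ of $F_0$. Thus
\[
\|P_{F_0^\perp}G\omega\|\le201\,\|G\omega\|_1/\sqrt r .
\]
The matrix $P_{F_0^\perp}G$ differs from $G$ by rank less than $\ell$, so at most $2\ell$ of its singular values are below $\sqrt n/4$. Let $E$ be spanned by its other right singular vectors. Then \eqref{eq.claim} holds. There are at most $e^{8n\log n}$ sets $T$, and the Claim follows.

\emph{Bounding the saving.} Assume the event of the Claim and $\max_j\|x_j\|\le2$. The complementary event contributes $o(1)$ to $n-M(n,N)$. Given $f\ne0$, let $T$ index the $r$ smallest values $f_j=f(x_j)$, and take $E$ from the Claim. Put
\[
\Psi=\sum_iv_i\|P_E\omega_i\|,\qquad\Psi_j=\sum_{i:\,\omega_i^Tx_j=0}v_i\|P_E\omega_i\| .
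\]
For $j\notin T$ we have $f_j>0$, and \eqref{eq.claim} gives $f_j\ge c\Psi/\sqrt n$. Each row is orthogonal to fewer than $n$ signals, so $\sum_j\Psi_j^2\le\Psi\sum_j\Psi_j\le n\Psi^2$. Hence $\sum_{j\notin T}\Psi_j^2/f_j^2\le Cn^2$.

Fix $j\notin T$ and let $a$ be the element of least norm in $\partial f(x_j)$. Since $\langle a,x_j\rangle=f_j$, every $w\in\partial f(x_j)$ has $\|w\|\ge\|a\|\ge f_j/2$. By \eqref{eq.sub},
\[
\frac{\langle g,w\rangle}{\|w\|}\le\|P_{E^\perp}g\|+\frac{|\langle P_Eg,a\rangle|}{\|a\|}+\frac4{f_j}\sum_{i:\,\omega_i^Tx_j=0}v_i|\langle g,P_E\omega_i\rangle| .
\]
Take the supremum over $w$ and then the mean square of its positive part. This gives
\[
n-\delta_f(x_j)=\delta(\cone\partial f(x_j))\le3\big(2\ell+1+16\Psi_j^2/f_j^2\big).
\]
The indices in $T$ contribute at most $4n^2$ in total. Thus $\sum_j(n-\delta_f(x_j))\le C(n^2+N\log n)$ for every $f$.\hfill$\square$

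\subsection{Proof of Theorem \ref{thm.sparse}}\label{app.sparse}
First let $N=n+k$, assume \eqref{eq.regime}, and use the event and the normalization of Appendix \ref{app.sharp}. In both cases considered there,
\begin{equation}\label{eq.trunc}
\frac1N\sum_j\min\{n,f_j^2\}\ge m_0 .
\end{equation}
In Case 1 the indices in $T$ suffice. In Case 2 this follows from \eqref{eq.norm} by the Cauchy--Schwarz inequality.

Condition on $U$. By Minkowski's inequality,
\[
\E_\gamma f(x)=\sqrt{\tfrac2\pi}\sum_iv_i\|(X\omega_i)_U\|\ge\sqrt{\tfrac2\pi}\Big(\sum_{j\in U}f_j^2\Big)^{1/2},\qquad\E_\gamma f(x)^2\le\tfrac\pi2\big(\E_\gamma f(x)\big)^2 .
\]
The Paley--Zygmund inequality gives $f(x)\ge\frac12\E_\gamma f(x)$ with probability at least $1/(2\pi)$. Markov's inequality gives $\|x\|^2\le40\sigma$ with probability at least $0.95$. Both hold with probability at least $0.1$. By \eqref{eq.point} and concavity,
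\[
\E_\gamma\delta_f(x)+4\ge c\min\Big\{n,\frac1\sigma\sum_{j\in U}f_j^2\Big\}\ge\frac c\sigma\sum_{j\in U}\min\{n,f_j^2\}.
\]
Averaging over $U$ and using \eqref{eq.trunc}, we obtain $M_\sigma(n,N)\ge cm_0$, uniformly in $\sigma$.

As in Appendix \ref{app.order}, this bound then holds for all large $n$ and $\log^7n\le k\le c_0n$. A uniform $\sigma$-subset of a uniformly chosen sublist is a uniform $\sigma$-subset of the list. So $M_\sigma(n,N)$ is also nondecreasing in $N\ge n$, which covers the remaining cases.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.alg}}\label{app.alg}
Since $V$ is uniformly distributed, $B$ is a standard Gaussian matrix. Put $\kappa=k/N=e^{-L}$. We will use that $L^a\sqrt\kappa\to0$ for each fixed $a$, and that $d\ge(1-o(1))\log^5n$. The event
\[
\mathcal E=\Big\{\|B\|\le2\sqrt N,\ \ \max_i\|b_i\|\le2\sqrt k,\ \ \max_t\|Q_t\|\le2/\sqrt k\Big\}
\]
fails with probability at most $CNe^{-k/8}=o(1/n)$. Call a random vector $Z$ \emph{negligible} if $\E[1_{\mathcal E}\|Z\|^2]=o(k/L)$. Fix $j$; all estimates are uniform in $j$.

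\emph{Step 1: Reduction to $V$.} Let $y^l=X\omega_l$. Let $\mathcal K\subseteq V$ be the cone generated by the sums $\sum_l\phi_ly^l$ with $\phi_l$ admissible for $y^l_j$.

Use the polar decomposition to write $X=YO\Sigma$. Here $Y$ is an orthonormal basis of $V$ chosen as a function of $V$, the matrix $O$ is Haar, $\Sigma=(X^TX)^{1/2}$, and $V,O,\Sigma$ are independent. The vectors $y^l$ are generated from $V$ and fresh randomness, so $(Y,\mathcal K)$ is independent of $(O,\Sigma)$. By \eqref{eq.sub}, $\cone\partial f(x_j)=\Sigma^{-1}O^TY^T\mathcal K$. Proposition \ref{prop.tqc} gives
\begin{equation}\label{eq.red}
\E\,\delta_f(x_j)=n-\E\,\delta(Y^T\mathcal K)=\E\dist^2(P_Vg,\mathcal K),
\end{equation}
where $g\in\R^N$ is independent of everything else. The complement of $\mathcal E$ contributes $o(1)$ to the right side.

\emph{Step 2: Two-point estimates.} Let $\xi,\xi'$ be jointly Gaussian and standard, with correlation $\rho$. Integration by parts gives $\E\,\xi\eta(\xi)=q$. From $\Prob\{|\xi|>\tau+t\}\le qe^{-\tau t}$ we get $\E|\eta(\xi)|^r\le\Gamma(r+1)q\tau^{-r}$.

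Nelson's hypercontractive inequality \cite{Nelson} states that $\E[F(\xi)F(\xi')]\le\|F(\xi)\|_{L^{1+|\rho|}}^2$ for $F\ge0$. Let $h(\rho)=\Prob\{|\xi|>\tau,|\xi'|>\tau\}$. Since $\Gamma(2+|\rho|)\le2^{|\rho|}$ and $2/q\le e^L$, we obtain
\begin{equation}\label{eq.hyper}
q^2\le h(\rho)\le q^2e^{2L|\rho|},\qquad\E|\eta(\xi)\eta(\xi')|\le q^2\tau^{-2}e^{2L|\rho|}.
\end{equation}
The first inequality holds because the Hermite expansion of an even function has only even terms.

Put $\tilde\eta(\xi)=\eta(\xi)-q\xi$. The covariance $\E\,\tilde\eta(\xi)\tilde\eta(\xi')$ vanishes at $\rho=0$. By Gaussian integration by parts, its derivative in $\rho$ is $h(\rho)-q^2$. Hence
\begin{equation}\label{eq.cov}
|\E\,\tilde\eta(\xi)\tilde\eta(\xi')|\le2Lq^2\rho^2e^{2L|\rho|}.
\end{equation}

Now fix $J\in\mathcal J$ and let $z,z'$ be independent standard Gaussian vectors in $\R^J$. Let $\rho_0$ be the cosine of the angle between $z$ and $z'$, let $\rho$ be that between $Bz$ and $Bz'$, and put $\nu=\|Bz\|\|Bz'\|$. For $i\notin J$ write $\xi_i(z)=\langle b_i,Bz\rangle/\|Bz\|$. Given $B_J,z,z'$, the pairs $(\xi_i(z),\xi_i(z'))$ are independent copies of $(\xi,\xi')$.

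We have $\Prob\{|\rho_0|>t\}\le2e^{-dt^2/2}$. Given $z,z'$, the number $\rho$ is the uncentered sample correlation of $k$ Gaussian pairs with correlation $\rho_0$. Bernstein's inequality gives $\Prob\{|\rho-\rho_0|>t\}\le Ce^{-ckt^2}$. So $\sqrt d\,\rho_0$ and $\sqrt d\,\rho$ are uniformly sub-Gaussian. Also $\E\nu^2\le(1+o(1))k^2d^2$ and $L=o(\sqrt d)$. By H\"older's inequality,
\begin{equation}\label{eq.mom}
\begin{aligned}
\E\,e^{2L|\rho|}&\le2,&\qquad\E[\nu e^{2L|\rho|}]&\le(1+o(1))kd,\\
\E[\nu\rho^2e^{4L|\rho|}]&\le Ck,&\qquad\E[\nu|\rho_0|\rho^2e^{2L|\rho|}]&\le Ck/\sqrt d .
\end{aligned}
\end{equation}

\emph{Step 3: Jacobians.} For fixed $B$, the maps $W_J$ and $Bu_J$ are odd, Lipschitz and homogeneous of degree one. We show that for every fixed $z\ne0$ their Jacobians satisfy
\begin{equation}\label{eq.jac}
\E_B\|\nabla W_J(z)\|^2\le CL^{-5},\qquad\E_B\|\nabla(Bu_J)(z)\|^2\le CkL^{-4}.
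\end{equation}
Condition on $B_J$ and put $a=Bz/\|Bz\|$. For $i\notin J$ write $b_i=\xi_ia+b_i^\perp$, where $b_i^\perp$ is standard Gaussian in $a^\perp$ and independent of $\xi_i$. The number of indices with $|\xi_i|>\tau$ is $\mathrm{Binomial}(N-|J|,q)$. Over these indices, collect the rows $(b_i^\perp)^T$ in a matrix $G$, and the numbers $\xi_i$ and $\eta(\xi_i)$ in vectors $\boldsymbol\xi$ and $\boldsymbol\eta$.

Up to zero rows, $\nabla W_J=(G+\boldsymbol\eta a^T)B_J/(Nq)$. We have $\E\|G+\boldsymbol\eta a^T\|^2\le CNq$ and $\E\|B_J\|^2\le Ck$. Since $k/(Nq)=L^{-5}$, the first bound follows. Moreover,
\[
\nabla(Bu_J)=\Big[\Big(P_{a^\perp}-\frac{G^TG}{Nq}\Big)+\Big(1-\frac{\boldsymbol\xi^T\boldsymbol\eta}{Nq}\Big)aa^T-\frac{G^T\boldsymbol\eta a^T+a\boldsymbol\xi^TG}{Nq}\Big]B_J .
\]
The first term in the bracket has mean squared norm at most $Ck/(Nq)+C\kappa^2$, by the sample covariance bound and the binomial variance. For the second the bound is $C/(Nq)+\kappa^2$, because $\E\,\xi\eta(\xi)=q$ and $\E(\xi\eta(\xi))^2\le Cq$. For the third it is $CkL/(Nq)$, because $\E\|\boldsymbol\eta\|^2\le\E\|\boldsymbol\xi\|^2\le CLNq$. This proves \eqref{eq.jac}.

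\emph{Step 4: A point of $\mathcal K$.} Let $J_0\in\mathcal J$ and $I_{t_0}$ be the blocks that contain $j$. Put
\[
\theta=\sqrt{d+1}+\sqrt{2\log N}=(1+o(1))\sqrt d,\qquad\mu=\theta\sqrt{\pi/2}.
\]
Define $\bar g$ blockwise by $\bar g_J=g_J\min\{1,\theta/\|g_J\|\}$. Gaussian concentration gives $\E\|\bar g-g\|^2\le2$. Below, $\E_z$ averages over a standard Gaussian $z\in\R^J$, with $B$ and $g$ fixed. Set
\[
\phi_J^0(z)=\frac{\|\bar g_J\|}\theta\sgn\langle z,g_J\rangle,\qquad\text{so that}\qquad\mu\,\E_z[\phi_J^0(z)z]=\bar g_J .
\]
Let $\phi_J(z)=\sgn(u_J(z)_j)$ if $u_J(z)_j\ne0$, and $\phi_J(z)=\phi_J^0(z)$ otherwise.

For $t\ne t_0$ we have $y_{J,t}(z)_j=u_J(z)_j$, so $\phi_J(z)$ is an admissible multiplier for $y_{J,t}(z)$. For $t=t_0$ we use the multiplier $\psi_J(z)=\sgn(y_{J,t_0}(z)_j)$. Let $\hat w\in\mathcal K$ be the average of the $N^2$ sampled responses times their multipliers, scaled by $\mu|\mathcal J|K/(K-1)$. Its conditional mean given $B$ and $g$ is $\Pi w_0+w_1$, where
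\[
w_0=\mu\sum_J\E_z[\phi_Ju_J],\qquad w_1=\frac\mu{K-1}\sum_J\E_z[\psi_Jy_{J,t_0}],
\]
\[
\Pi=I-\bar QB,\qquad\bar Q=\frac1{K-1}\sum_{t\ne t_0}Q_t .
\]
Euler's identity for homogeneous maps and \eqref{eq.jac} give $\E[1_{\mathcal E}\|y_{J,t}(z)\|^2]\le Cd$. The scaling factor is at most $CN/\sqrt d$. Hence $\E[1_{\mathcal E}\|\hat w-\Pi w_0-w_1\|^2]\le C$, and the sampling error is negligible.

The $Q_t$ have disjoint row supports, so $\|\bar Q\|\le C/\sqrt N$ on $\mathcal E$. Consequently, on $\mathcal E$,
\begin{equation}\label{eq.Pi}
\|\Pi\|\le C,\qquad\|\Pi e_j\|\le1+C\sqrt\kappa,\qquad\Pi P_V=P_V .
\end{equation}

\emph{Step 5: The vector $w_1$ is negligible.} If $F$ is an odd Lipschitz map and $|\psi|\le1$, the Poincar\'e inequality gives
\[
\|\E_z[\psi F]\|^2\le\sup_{\|a\|=1}\E_z\langle a,F\rangle^2\le\E_z\|\nabla F\|^2 .
\]
This holds however $\psi$ depends on $B$. Write $y_{J,t_0}=z-W_J-Q_{t_0}Bu_J$. The vectors $\E_z[\psi_Jz]$ have disjoint supports and norm at most $1$. For the other two terms, use \eqref{eq.jac} and Minkowski's inequality over the at most $N/d$ blocks. This gives
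\[
\E[1_{\mathcal E}\|w_1\|^2]\le C\kappa^2d\Big(\frac Nd+\frac{N^2}{d^2}L^{-4}\Big)\le Ck(\kappa+L^{-2})=o(k/L).
\]

\emph{Step 6: The $j$th entry of $w_0$.} By the choice of $\phi_J$,
\[
(w_0)_j=\mu\sum_J\E_z|u_J(z)_j|=\theta+\mu\sum_{J\ne J_0}\E_z|W_J(z)_j| .
\]
For $J\ne J_0$, write the square of $\E_z|W_J(z)_j|$ as an average over $z,z'$ and integrate over $b_j$ first. By \eqref{eq.hyper} and \eqref{eq.mom},
\[
\E\big(\E_z|W_J(z)_j|\big)^2\le\frac{\E[\nu e^{2L|\rho|}]}{N^2\tau^2}\le(1+o(1))\frac{kd}{N^2\tau^2}.
\]
Minkowski's inequality now yields the main term:
\begin{equation}\label{eq.main}
\big(\E(w_0)_j^2\big)^{1/2}\le\theta+(1+o(1))\sqrt{\frac{\pi d}2}\cdot\frac Nd\cdot\frac{\sqrt{kd}}{N\tau}=(1+o(1))\sqrt{m_0}.
\end{equation}

\emph{Step 7: The other entries of $w_0$.} Define $\widetilde W_J$ like $W_J$, with $\tilde\eta$ in place of $\eta$. Let $\Delta$ be the block-diagonal part of $B^TB$ with respect to $\mathcal J$, and put $\Xi=I-(B^TB-\Delta)/N$. Then $u_J(z)=\Xi z-\widetilde W_J(z)$, and $\|\Xi\|\le5$ on $\mathcal E$. With $\chi_J=\phi_J-\phi_J^0$, we have
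\begin{equation}\label{eq.split}
w_0-P_Vg=(\Xi\bar g-P_Vg)+\Xi\sum_J\mu\E_z[\chi_Jz]-\sum_J\mu\E_z[\phi_J^0\widetilde W_J]-\sum_J\mu\E_z[\chi_J\widetilde W_J].
\end{equation}
The function $\chi_J$ depends only on $z$, $g_J$, $B_J$ and $b_j$, and $|\chi_J|\le2$. For $J\ne J_0$, it vanishes unless $|\xi_j(z)|>\tau$. We treat the four terms of \eqref{eq.split} in order.

(i) We have
\[
\E\|(\Xi-P_V)g\|^2\le2\E\|BB^T/N-I\|_F^2+2\E\|\Delta\|_F^2/N^2\le C\kappa k .
\]
Together with $\E\|\bar g-g\|^2\le2$, this shows that the first term is negligible.

(ii) For $J\ne J_0$ let $p_J=\Prob_z\{|\xi_j(z)|>\tau\}$. H\"older's inequality gives $\|\E_z[\chi_Jz]\|\le Cp_J^{3/4}$. By \eqref{eq.hyper} and \eqref{eq.mom}, $\E p_J^2=\E h(\rho)\le2q^2$. For $J=J_0$ the norm is at most $2$. The supports are disjoint, so the mean squared norm of the second term on $\mathcal E$ is at most
\[
C(d+Nq^{3/2})=C\big(d+kL^{15/2}\sqrt\kappa\big)=o(k/L).
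\]

(iii) Given $B$, the summands of the third term are independent, and each is centered because it is odd in $g_J$. Write the squared norm of one summand as an average over $z,z'$. Integration over $g_J$ gives
\[
|\E_g\,\phi_J^0(z)\phi_J^0(z')|\le\tfrac2\pi|\arcsin\rho_0|\le|\rho_0| .
\]
For $i\notin J$, integration over $b_i$ and \eqref{eq.cov} give
\begin{equation}\label{eq.WW}
\big|\E_{b_i}\widetilde W_J(z)_i\widetilde W_J(z')_i\big|\le2LN^{-2}\nu\rho^2e^{2L|\rho|}.
\end{equation}
By \eqref{eq.mom}, the mean squared norm of the third term is at most
\[
\frac Nd\cdot\mu^2\cdot\frac{2L}N\cdot\frac{Ck}{\sqrt d}\le\frac{CkL}{\sqrt d}=o(k/L).
\]

(iv) Delete the $j$th entry of the fourth term. For $i\notin J\cup\{j\}$, the function $\chi_J$ does not depend on $b_i$, so \eqref{eq.WW} applies. If $J\ne J_0$, integrating next over $b_j$ gives $\E_{b_j}|\chi_J(z)\chi_J(z')|\le4h(\rho)$. By \eqref{eq.hyper} and \eqref{eq.mom}, such a summand has mean squared norm at most $CdL\kappa q^2$. For $J=J_0$, the bound $|\chi_J|\le2$ gives $CdL\kappa$ instead. By Minkowski's inequality, the mean squared norm of the sum is at most
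\[
CdL\kappa\big(1+N^2q^2/d^2\big)\le CkL^{13}\kappa=o(k/L).
\]

\emph{Step 8: Conclusion.} By Step 7, $w_0-P_Vg=\beta e_j+Z$, where $Z$ is negligible and $\beta=(w_0)_j-(P_Vg)_j$. By \eqref{eq.main} and $\E(P_Vg)_j^2\le1$, we have $\E\beta^2\le(1+o(1))m_0$. Steps 4 and 5 and \eqref{eq.Pi} show that $\hat w-P_Vg$ equals $\beta\,\Pi e_j$ plus a negligible vector. Hence
\[
\E[1_{\mathcal E}\|\hat w-P_Vg\|^2]\le(1+o(1))m_0 .
\]
Since $\hat w\in\mathcal K$, the theorem follows from \eqref{eq.red}.\hfill$\square$

\end{document}
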